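# SINKHORN-DPO WITHOUT NON-DEGENERACY: DIMENSION-FREE PARAMETRIC RATES AND MINIMAX LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Direct preference optimization (DPO) aligns a language model from a fixed set of pairwise comparisons, and its distributionally robust variants guard against shifts in those comparisons. For $d$-dimensional log-linear policies and $n$ samples, the known parameter error bounds are $\mathcal O(n^{-1/4})$ for Wasserstein-DPO (WDPO) and $\mathcal O(d\sqrt{\log n/n})$ for Sinkhorn-DPO (SDPO). The latter requires non-degeneracy conditions that fail whenever the policy class contains the reference policy.

We prove an $\mathcal O(n^{-1/2})$ bound for SDPO without the dimension factor, the logarithm, or those conditions. If the reference measure has noisy labels, the bound holds at every strictly feasible radius, even when the objective is nondifferentiable at its minimizer. Under feature coverage alone, the rate holds at all such radii but at most one.

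We then determine what can be guaranteed uniformly over instances. With entropic parameter $\epsilon\in(0,1]$, the minimax error has exact order $n^{-1/4}(1+\epsilon\log n)^{-1/2}$, and SDPO attains it. The same construction shows that the constant in the parametric bound must be exponential in $1/\epsilon$, and that the $n^{-1/4}$ rate of WDPO is optimal.

## 1 INTRODUCTION

Reinforcement learning from human feedback trains policies from comparisons between responses (Christiano et al., 2017). DPO turns this task into a classification problem on offline data (Rafailov et al., 2023). The resulting policy is fitted to one population of prompts and annotators, which may differ from the population met in deployment.

Distributionally robust optimization (DRO) addresses this mismatch by minimizing the largest expected loss over a neighborhood of the data law. For transport neighborhoods, finite-sample theory has mostly concerned objective values (Lee & Raginsky, 2018; Azizian et al., 2023; Le & Malick, 2024; Birrell & Shen, 2026). Passing from values to minimizers through strong convexity loses a square root. In this way Xu et al. (2025) obtained an $\mathcal O(n^{-1/4})$ parameter bound for WDPO, and they asked whether a better rate is possible. For divergence neighborhoods, Duchi & Namkoong (2021) proved asymptotic normality of the minimizer under regularity conditions.

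The closest work to ours is Anonymous (2027), which introduced SDPO using the Sinkhorn dual of Wang et al. (2026). Its Theorem 4.1 bounds the parameter error by $\mathcal O(d\sqrt{\log n/n})$. The proof needs a nonconstant loss and a positive dual multiplier at every parameter, and the estimator uses an interval containing all population multipliers. Both hypotheses fail at the reference policy, where the loss is identically $\log 2$. This leads to our question: when does SDPO achieve the parametric rate, and what is the best rate when it does not?

Our upper bound starts from a single worst-case transport kernel for the population problem. On the sample, this kernel misses its transport budget by about $n^{-1/2}$. We show that the budget can be repaired by a change of the same order in total variation. The proof then needs only four fixed empirical averages and no covering argument.

Several ingredients have precedents. Concentration at the population solution gives dimension-free bounds for strongly convex sample averages (Milz, 2021; see also Liu & Tong, 2024). Here the extra difficulty is the multiplier, which can vanish or have little curvature. Critical radii and lower bounds on multipliers appear in Azizian et al. (2023), Le & Malick (2024) and Wang et al. (2026). Bounds on the parameter norm in terms of the multiplier are familiar in unregularized transport DRO (Shafieezadeh-Abadeh et al., 2015; Blanchet et al., 2022). We also use the idea of Anderson (1969) of controlling means through a confidence band for a distribution function.

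We make three contributions. First, we prove a dimension-free $n^{-1/2}$ bound with explicit constants and no prior knowledge of the multiplier (Theorem 4.1). Second, we prove a bound of order $n^{-1/4}(1+\epsilon\log n)^{-1/2}$ whose constant depends on neither $\epsilon$ nor the multiplier (Theorem 5.2). Third, we prove lower bounds for all estimators that match these results and settle the worst-case form of the question of Xu et al. for WDPO (Theorem 5.3 and Corollary 5.4).

## 2 PROBLEM FORMULATION

An observation $z=(s,a_1,a_2,y)$ lies in the Polish space $\mathcal Z=\mathcal S\times\mathcal A^2\times\{0,1\}$, where $\mathcal A$ is finite and $y=1$ means that $a_1$ is preferred. Let $P_n$ be the empirical law of $n$ independent draws from the nominal law $P_o$. With $\phi(t)=\log(1+e^{-t})$ and $\beta>0$, the DPO loss is

$$\ell_\theta(z)=\phi\Big(\beta(2y-1)\Big[\log\frac{\pi_\theta(a_1|s)}{\pi_{\rm ref}(a_1|s)}-\log\frac{\pi_\theta(a_2|s)}{\pi_{\rm ref}(a_2|s)}\Big]\Big).$$

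We write $qg$ or $q[g]$ for $\int g\,dq$, and $\operatorname{osc}g=\sup g-\inf g$. For a Markov kernel $K=(K_x)$, the law $PK$ is $\int K_x\,dP(x)$.

Given a ground cost $c$, a reference measure $\nu$ and $\epsilon>0$, define the entropic transport costs

$$J_x(q)=q[c(x,\cdot)]+\epsilon\,\mathrm{KL}(q\|\nu),\qquad J_P(K)=\int J_x(K_x)\,dP(x).$$

For bounded $f$, let $K^f$ be the Gibbs kernel $dK^f_x\propto e^{(f-c(x,\cdot))/\epsilon}d\nu$. The kernel $Q:=K^0$ is the cheapest one, since

$$J_x(q)=J_x(Q_x)+\epsilon\,\mathrm{KL}(q\|Q_x),\qquad 0\le J_x(Q_x)\le\sup c. \tag{1}$$

**Assumption 2.1 (Bounded cost and strict feasibility).** *The cost $c:\mathcal Z^2\to[0,\bar c]$ is measurable, and $\nu$ is a fixed, known probability measure. The radius $\rho$ satisfies $\bar\rho:=\rho-J_{P_o}(Q)>0$.*

Following Anonymous (2027), define

$$\Psi_{\theta,\lambda}(x)=\lambda\epsilon\log\nu\big[e^{(\ell_\theta-\lambda c(x,\cdot))/(\lambda\epsilon)}\big],\qquad \mathcal L_P(\theta,\lambda)=\lambda\rho+P\Psi_{\theta,\lambda},\qquad F_P(\theta)=\inf_{\lambda\ge0}\mathcal L_P(\theta,\lambda),$$

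with $\Psi_{\theta,0}=\operatorname{ess\,sup}_\nu\ell_\theta$. We write $\mathcal L,F$ when $P=P_o$, and $\mathcal L_n,F_n$ when $P=P_n$. The function $F$ is the dual form of the largest expected loss over $\{P_oK:J_{P_o}(K)\le\rho\}$ (Wang et al., 2026). We take the dual formula as the definition.

The target $\theta^\star$ minimizes $F$ over the parameter set $\Theta$. The SDPO estimator $\hat\theta_n$ is any measurable minimizer of $F_n$, chosen arbitrarily if $F_n\equiv-\infty$.

## 3 THEORETICAL PROPERTIES OF THE WORST-CASE KERNEL

We keep the policy class and coverage condition of Anonymous (2027), while allowing a general convex parameter set.

**Assumption 3.1 (Log-linear policies).** *We have $\pi_\theta(a|s)\propto e^{\langle\theta,\psi(s,a)\rangle}$ with $\|\psi\|\le1$, and $\pi_{\rm ref}=\pi_{\theta_{\rm ref}}$. The set $\Theta\subset\mathbb R^d$ is nonempty, compact and convex. Both $\Theta$ and $\theta_{\rm ref}$ lie in the centered Euclidean ball of radius $B$.*

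Put $v(z)=(2y-1)(\psi(s,a_1)-\psi(s,a_2))$, so that $\|v\|\le2$ and $\ell_\theta=\phi(\beta\langle\theta-\theta_{\rm ref},v\rangle)$. Let $\sigma$ be the logistic function, $L=4\beta B$ and $\gamma=\beta^2\sigma(L)\sigma(-L)$. Differentiation and the identity $\phi(-t)-\phi(t)=t$ give

$$\operatorname{osc}\ell_\theta\le L,\qquad\|\nabla\ell_\theta\|\le2\beta,\qquad\nabla^2\ell_\theta\succeq\gamma vv^\top,\qquad4\gamma B\le\beta. \tag{2}$$

**Assumption 3.2 (Reference coverage).** *$\nu[vv^\top]\succeq\mu_0I$ for some $\mu_0>0$.*

**Remark 3.3 (The earlier non-degeneracy conditions).** Anonymous (2027) takes $\Theta$ to be the whole ball, so $\theta_{\rm ref}\in\Theta$. Since $\ell_{\theta_{\rm ref}}\equiv\log2$, its Assumption 3.2, which requires every $\ell_\theta$ to be nonconstant, cannot hold. Its Assumption 3.3 also fails, because the critical effective radius at $\theta_{\rm ref}$ is zero. We therefore compare with the natural repair of its theorem, in which $\Theta$ is a compact convex set avoiding $\theta_{\rm ref}$.

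**Assumption 3.4 (Active constraint or noisy labels).** *At least one of the following holds.*

*(i) Some minimizer $(\theta^\star,\lambda^\star)$ of $\mathcal L$ on $\Theta\times[0,\infty)$ has $\lambda^\star>0$.*

*(ii) $\theta_{\rm ref}\in\Theta$, and $\nu(y\mid s,a_1,a_2)\ge p_0>0$ almost surely for both labels $y$.*

Condition (i) is implied by the earlier hypotheses, which force a positive multiplier at every $\theta$. Condition (ii) involves neither $P_o$ nor $\rho$. Its label requirement holds for every Bradley–Terry model with bounded rewards. We associate the following constants with the two cases.

| Case | $R$ | $\mu$ | $\chi$ |
|---|---|---|---|
| (i) | $L/\lambda^\star$ | $\mu_0e^{-(R+\bar c)/\epsilon}$ | $e^{R/\epsilon}$ |
| (ii) | $8(\bar c+\epsilon\log(1/p_0))/\mu_0$ | $p_0\mu_0e^{-\bar c/\epsilon}$ | $e^{4\bar c/\epsilon}/p_0$ |

Call $\theta_\circ\in\Theta$ *stationary* for a law $q$ if $\langle q\nabla\ell_{\theta_\circ},\theta-\theta_\circ\rangle\ge0$ for all $\theta\in\Theta$. For bounded $f$, put

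$$\chi(f)=\sup_xQ_x[e^{f/\epsilon}]\,Q_x[e^{-f/\epsilon}],\qquad D_x(f)=\tfrac12K^f_x\big[|f-K_x^ff|\big].$$

**Proposition 3.5 (A regular worst-case kernel).** *Under Assumptions 2.1, 3.1, 3.2 and 3.4, $\theta^\star$ is unique. There is a function $f$ with $\operatorname{osc}f\le R$ and $\chi(f)\le\chi$ such that $\theta^\star$ is stationary for $P^\star:=P_oK^f$, and $P^\star[vv^\top]\succeq\mu I$. Moreover, one of the following holds:*

- *Active case: $f=(\ell_{\theta^\star}-\log2)/\lambda^\star$ for some $\lambda^\star>0$, and $J_{P_o}(K^f)=\rho$.*
- *Collapsed case: $\theta^\star=\theta_{\rm ref}$ and $J_{P_o}(K^f)\le\rho$.*

The next lemma shows that a small change of budget requires only a proportional change of kernel.

**Lemma 3.6 (Stability in the budget).** *Let $f$ be bounded and $P$ be any law. Put $b(t)=J_P(K^{tf})$, $D=\int D_x(f)\,dP(x)$ and $k=b(1)-b(0)$. Then $b$ is continuous and nondecreasing on $[0,\infty)$, and*

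$$D\int\mathrm{TV}(K_x^{tf},K^f_x)\,dP(x)\le2|b(t)-b(1)|\qquad(t\ge\tfrac12), \tag{3}$$

$$\min\{b(1)-b(\tfrac12),\ b(\tfrac32)-b(1)\}\ge\frac{D^2}{2D+4\epsilon}, \tag{4}$$

$$D\ge\frac{k^3}{2\chi(f)(k+2\epsilon)^2}. \tag{5}$$

Both statements are proved in Appendix A.2.

## 4 FINITE-SAMPLE STATISTICAL GUARANTEES

For $\delta\in(0,1)$, define

$$\eta=\sqrt{\frac{8\log(4/\delta)}n},\qquad M=R+\bar c,\qquad D_0=\frac{\bar\rho^3}{2\chi(\bar\rho+2\epsilon)^2},\qquad A=\frac{8M(D_0+2\epsilon)}{D_0^2}.$$

**Theorem 4.1 (Dimension-free parametric rate).** *Under Assumptions 2.1, 3.1, 3.2 and 3.4, for every $n\ge1$, with probability at least $1-\delta$,*

$$\|\hat\theta_n-\theta^\star\|\le\frac{9\beta(1+A)}{\gamma\mu}\sqrt{\frac{8\log(4/\delta)}n}. \tag{6}$$

*Here $\mu$ may be replaced by any positive lower bound on the least eigenvalue of $P^\star[vv^\top]$. In case (i), the bound also holds if the empirical multiplier is restricted to any closed interval containing $\lambda^\star$.*

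The proof is in Appendix A.3.

**Remark 4.2.** The last sentence covers the estimator of Anonymous (2027). Wherever the repaired version of that theorem applies, (6) improves its rate from $d\sqrt{\log n/n}$ to $1/\sqrt n$. Both bounds depend on the coverage constant, which satisfies $\mu_0\le4/d$. By "dimension-free" we mean that there is no further dependence on $d$. In case (ii), the constant depends on $P_o$ and $\rho$ only through $\bar\rho$. It remains bounded as the multiplier tends to zero and $\theta^\star$ reaches $\theta_{\rm ref}$, where $F$ need not be differentiable.

Without Assumption 3.4, only one radius remains unaccounted for.

**Proposition 4.3 (All radii but one).** *Fix all data of the problem except $\rho$, under Assumptions 2.1, 3.1 and 3.2. There is $\rho_c\in[J_{P_o}(Q),\infty]$ with the following properties. For strictly feasible $\rho<\rho_c$, case (i) and hence (6) hold. For $\rho>\rho_c$, almost surely $\arg\min F_n=\arg\min F$ for all large $n$. Thus*

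$$\operatorname{dist}(\hat\theta_n,\arg\min F)=\mathcal O_P(n^{-1/2})$$

*at every strictly feasible $\rho\ne\rho_c$.*

## 5 UNIFORM GUARANTEES AND MINIMAX OPTIMALITY

The constant in (6) grows as $\epsilon\downarrow0$ and, in case (i), as $\lambda^\star\downarrow0$. We now remove both dependences, using the Sinkhorn analogue of the coverage condition of Xu et al. (2025).

**Assumption 5.1 (Coverage on the ambiguity set).** *We have $\bar\rho\ge\rho_0>0$, and $P_oK[vv^\top]\succeq\mu_0I$ whenever $J_{P_o}(K)\le\rho$.*

**Theorem 5.2 (Uniform rate).** *Under Assumptions 2.1, 3.1, 3.2 and 5.1, $\theta^\star$ is unique. There is $C=C(\beta,B,\bar c,\rho_0,\mu_0)$ such that, for all $\epsilon\in(0,1]$ and $n\ge1$, with probability at least $1-\delta$,*

$$\|\hat\theta_n-\theta^\star\|\le C\sqrt{\frac{\eta}{1+\epsilon\log_+(1/\eta)}}.$$

Let $\mathcal C_\epsilon$ be the class of instances, of any dimension, satisfying these four assumptions with fixed $(\beta,B,\bar c,\rho_0,\mu_0)$. Let $\mathcal C_\epsilon^{\rm noisy}$ be the subclass satisfying Assumption 3.4(ii) with $p_0=1/2$.

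Define $\mathfrak R_n(\mathcal C)$ as the infimum of all $r$ such that some estimator has error at most $r$ with probability at least $3/4$ on every instance of $\mathcal C$. The estimator may know everything except $P_o$.

**Theorem 5.3 (Minimax rates).** *Take $\beta=B=1$, $\rho_0=\mu_0=1/10$, and $\bar c$ a sufficiently large absolute constant. There are absolute constants $c_1,C_1>0$ such that, for all $n\ge1$ and $\epsilon\in(0,1]$,*

$$\frac{c_1n^{-1/4}}{\sqrt{1+\epsilon\log n}}\le\mathfrak R_n(\mathcal C_\epsilon)\le\frac{C_1n^{-1/4}}{\sqrt{1+\epsilon\log n}}, \tag{7}$$

$$c_1\min\Big\{n^{-1/4},\frac{e^{c_1/\epsilon}}{\sqrt n}\Big\}\le\mathfrak R_n(\mathcal C^{\rm noisy}_\epsilon)\le C_1\min\Big\{n^{-1/4},\frac{e^{C_1/\epsilon}}{\sqrt n}\Big\}. \tag{8}$$

*SDPO attains both upper bounds. The lower bounds hold already for $d=2$, a finite space $\mathcal Z$, and metric costs.*

**Corollary 5.4 (Optimality of the WDPO rate).** *For WDPO over $1$-Wasserstein balls, the minimax error is at least an absolute constant times $n^{-1/4}$. This holds with $d=2$, $\beta=B=1$, uniformly bounded metrics, and radius and ambiguity-set coverage bounded below by absolute constants. The two responses can be drawn independently and uniformly, with Bradley–Terry labels from a fixed bounded reward.*

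The proofs are in Appendices A.4 and A.5.

**Remark 5.5.** As usual in minimax bounds, the hard instances depend on $n$, so there is no conflict with Theorem 4.1. By (7), entropic smoothing alone improves the worst-case rate by exactly the factor $\sqrt{1+\epsilon\log n}$. By (8), noisy reference labels restore a uniform parametric rate, but its constant must be exponential in $1/\epsilon$.

## 6 CONCLUSION

SDPO has a dimension-free parametric rate without global smoothness or strong convexity of its profiled objective. Uniformly over instances, its error has the optimal order $n^{-1/4}(1+\epsilon\log n)^{-1/2}$. Like the earlier guarantee, our results concern log-linear policies and a fixed reference measure. We have not treated reference measures estimated from the data, or matched the constants in the exponents of (8).

## A ADDITIONAL THEORETICAL DETAILS

### A.1 Background and auxiliary lemmas

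By the Gibbs variational formula, $K_x^f$ maximizes $qf-J_x(q)$ over laws $q$, with value $\epsilon\log\nu[e^{(f-c(x,\cdot))/\epsilon}]$. Hence every kernel of finite cost satisfies

$$\mathcal L_P(\theta,\lambda)\ge PK\ell_\theta+\lambda(\rho-J_P(K)). \tag{9}$$

For $\lambda>0$, equality holds at $K=K^{\ell_\theta/\lambda}$. For this kernel, differentiation gives

$$\nabla_\theta\mathcal L_P=PK\nabla\ell_\theta,\qquad\partial_\lambda\mathcal L_P=\rho-J_P(K). \tag{10}$$

The function $\mathcal L_P$ is jointly convex and continuous on $\Theta\times[0,\infty)$, and is $2\beta$-Lipschitz in $\theta$. The definition of $\Psi$ gives $\operatorname{osc}\Psi_{\theta,\lambda}\le\lambda\bar c$.

If $\rho>J_P(Q)$, take $K=Q$ in (9) and compare with $\lambda=0$. This shows that minimizers of $\mathcal L_P(\theta,\cdot)$ exist and satisfy

$$\lambda\le L/(\rho-J_P(Q)). \tag{11}$$

We use two concentration bounds, each valid with probability at least $1-\delta/4$. First, a fixed map $g$ into a Euclidean space with $\|g\|\le G$ satisfies

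$$\|(P_n-P_o)g\|\le G\eta. \tag{12}$$

Indeed, the left side has mean at most $G/\sqrt n$ and bounded differences $2G/n$. By McDiarmid (1989), it exceeds its mean by $t$ with probability at most $e^{-nt^2/(2G^2)}$.

Second, a fixed real function $W$ satisfies

$$\sup_t|(P_n-P_o)\{W\le t\}|\le\eta. \tag{13}$$

The failure probability is at most $2e^{-2n\eta^2}\le\delta/4$ (Massart, 1990). On this event, integration by parts gives $|(P_n-P_o)g(W)|\le\eta\operatorname{osc}g$ simultaneously for all bounded, continuous, monotone $g$.

**Lemma A.1 (Transfer of quadratic growth).** *Suppose that $\theta_\circ$ is stationary for $q$ and $q[vv^\top]\succeq\mu I$. Put $\Phi=(\nabla\ell_{\theta_\circ},\gamma Bvv^\top)$, using the Frobenius norm on matrices. Then $\|\Phi\|\le3\beta$. For every law $q'$ and $\theta\in\Theta$, with $\Delta=\theta-\theta_\circ$,*

$$q'(\ell_\theta-\ell_{\theta_\circ})\ge\frac{\gamma\mu}2\|\Delta\|^2-\sqrt2\,\|(q'-q)\Phi\|\,\|\Delta\|.$$

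*Proof.* By (2), $\|\Phi\|^2\le5\beta^2$ and $\ell_\theta-\ell_{\theta_\circ}\ge\langle\Phi,w\rangle$, where $w=(\Delta,\Delta\Delta^\top/(2B))$. The hypotheses give $\langle q\Phi,w\rangle\ge\gamma\mu\|\Delta\|^2/2$. Since $\|\Delta\|\le2B$, we have $\|w\|\le\sqrt2\|\Delta\|$. Apply Cauchy–Schwarz. □

**Lemma A.2 (Truncated multiplier).** *For $\iota>0$, let $(\theta_\iota,\lambda_\iota)$ minimize $\mathcal L$ on $\Theta\times[\iota,\infty)$, and let $K^{(\iota)}=K^{\ell_{\theta_\iota}/\lambda_\iota}$. Then $\lambda_\iota\le\max\{\iota,L/\bar\rho\}$, and $\theta_\iota$ is stationary for $P_oK^{(\iota)}$. Also $J_{P_o}(K^{(\iota)})\le\rho$, with equality if $\lambda_\iota>\iota$. Finally,*

$$0\le\lambda_\iota\big(\rho-J_{P_o}(K^{(\iota)})\big)\le\iota\rho,\qquad P_oK^{(\iota)}\ell_{\theta_\iota}\ge\min F-\iota\rho. \tag{14}$$

*Proof.* A minimizer exists by continuity and coercivity. If $\lambda_\iota>\iota$, convexity makes it an unconstrained minimizer in $\lambda$, so (11) applies. The stationarity and budget claims are the first-order conditions given by (10). They imply the first part of (14), and equality in (9) gives the second. □

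### A.2 Proofs for Section 3

*Proof of Proposition 3.5.* In case (i), take $f=(\ell_{\theta^\star}-\log2)/\lambda^\star$. Stationarity and the budget equality follow from (10). Since $\operatorname{osc}f\le R$, we have $\chi(f)\le e^{R/\epsilon}$ and $dK^f_x/d\nu\ge e^{-(R+\bar c)/\epsilon}$. This gives the stated constants. Steps 1 and 2 treat case (ii).

**Step 1: Bounds independent of the multiplier.** Take $(\theta_\iota,\lambda_\iota)$ from Lemma A.2, and set

$$f=\frac{\ell_{\theta_\iota}-\log2}{\lambda_\iota},\qquad u=\frac{\beta(\theta_\iota-\theta_{\rm ref})}{2\lambda_\iota},\qquad Z(x)=\nu\big[e^{(f-c(x,\cdot))/\epsilon}\big].$$

Since $\mathcal L(\theta_\iota,\lambda_\iota)\le\mathcal L(\theta_{\rm ref},\lambda_\iota)\le\lambda_\iota\rho+\log2$, we have $P_o\log Z\le0$. Jensen's inequality gives $P_o[1/Z]\ge1$. Therefore

$$\nu[e^{f/\epsilon}]\le e^{\bar c/\epsilon},\qquad\frac{d(P_oK^f)}{d\nu}\ge e^{(f-\bar c)/\epsilon}. \tag{15}$$

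Write $\bar g$ for a function $g$ evaluated after flipping the label. Condition (ii) gives $\nu g\ge p_0\nu[g+\bar g]$ for all $g\ge0$. Convexity of $\phi$ gives $f\ge-\langle u,v\rangle$ and $\bar f\ge\langle u,v\rangle$. Hence

$$e^{f/\epsilon}+e^{\bar f/\epsilon}\ge e^{|\langle u,v\rangle|/\epsilon}\ge\max\{1,e^{-f/\epsilon}\}.$$

The matrix $vv^\top$ is unchanged by a label flip. Together with (15), these facts yield

$$P_oK^f[vv^\top]\succeq p_0\mu_0e^{-\bar c/\epsilon}I,\qquad\nu[e^{-f/\epsilon}]\le\nu[e^{|\langle u,v\rangle|/\epsilon}]\le e^{\bar c/\epsilon}/p_0.$$

As $Q_x\le e^{\bar c/\epsilon}\nu$, it follows that $\chi(f)\le e^{4\bar c/\epsilon}/p_0$. Coverage, the bound $\|v\|\le2$ and Jensen's inequality also give

$$\tfrac12\mu_0\|u\|\le\nu\big[|\langle u,v\rangle|\big]\le\bar c+\epsilon\log(1/p_0).$$

Using $\phi(-t)-\phi(t)=t$, we conclude that $\operatorname{osc}f\le4\|u\|\le R$.

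**Step 2: Removing the truncation.** Along a sequence $\iota\downarrow0$, the bounded triple $(\theta_\iota,\lambda_\iota,u)$ converges to some $(\theta^\star,\lambda^\star,u^\star)$.

If $\lambda^\star>0$, then $f$ converges uniformly to $(\ell_{\theta^\star}-\log2)/\lambda^\star$, and the budget is eventually tight. If $\lambda^\star=0$, boundedness of $u$ forces $\theta^\star=\theta_{\rm ref}$. Taylor's formula then shows that $f$ converges uniformly to $-\langle u^\star,v\rangle$. In both cases, stationarity, the budget relation and the bounds of Step 1 pass to the limit.

**Step 3: Optimality and uniqueness.** In all cases, (9) gives $F(\theta)\ge P^\star\ell_\theta$, while $F(\theta^\star)\le\mathcal L(\theta^\star,\lambda^\star)=P^\star\ell_{\theta^\star}$. Lemma A.1 with $q'=q=P^\star$ shows that $\theta^\star$ is the unique minimizer. □

*Proof of Lemma 3.6.* By (1), $b'(t)=(t/\epsilon)\int\operatorname{Var}_{K_x^{tf}}(f)\,dP(x)\ge0$.

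**Step 1: Total variation.** Fix $t\ge1/2$ with $t\ne1$. Put $h=|t-1|/\epsilon$ and $\varsigma=\operatorname{sign}(t-1)$. For a normalizing function $m(x)$,

$$\frac{dK_x^{tf}}{dK_x^f}(z)=e^{-hY},\qquad Y=\varsigma(m(x)-f(z)).$$

Let $\mathbb E$ denote expectation under $x\sim P$ and $z\sim K^f_x$. Since $\mathbb E[e^{-hY}\mid x]=1$, Jensen's inequality gives $\mathbb E[Y\mid x]\ge0$. Thus

$$\mathbb EY_+\ge\mathbb E\big(Y-\mathbb E[Y\mid x]\big)_+=D.$$

The averaged total variation in (3) equals $T=\mathbb E[1-e^{-hY_+}]$. Also,

$$\Gamma:=\varsigma\,(PK^{tf}-PK^f)f=\mathbb E[Y(1-e^{-hY})]\ge\mathbb E[Y_+(1-e^{-hY_+})].$$

Two nondecreasing functions of $Y_+$ have nonnegative covariance, so $\Gamma\ge DT$. Moreover, $y(1-e^{-hy})\ge hy^2/(1+hy)$ for $y\ge0$, and the right side is convex and increasing. Hence $\Gamma\ge hD^2/(1+hD)$.

For $t>1$, the optimality of $K^f$ gives $b(t)-b(1)\ge\Gamma$. For $t<1$, the optimality of $K^{tf}$ gives $b(1)-b(t)\ge t\Gamma$. So $|b(t)-b(1)|\ge\Gamma/2$, which proves (3). Taking $t=1/2$ and $t=3/2$ proves (4).

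**Step 2: The lower bound on $D$.** Fix $x$, and put $U=\epsilon\log(dK^f_x/dQ_x)$, $k_x=K^f_xU$ and $E=\{U\le k_x/2\}$. By Markov's inequality,

$$Q_x(E)\ge1-e^{-k_x/(2\epsilon)}\ge\frac{k_x}{k_x+2\epsilon}.$$

Cauchy–Schwarz gives $Q_x(E)^2\le K_x^f(E)\,Q_x[e^{-U/\epsilon}]\le K^f_x(E)\chi(f)$. Since $U-f$ is constant in $z$,

$$D_x(f)=K_x^f[(k_x-U)_+]\ge\frac{k_x}2K_x^f(E)\ge\frac{k_x^3}{2\chi(f)(k_x+2\epsilon)^2}.$$

The function $y^3/(y+2\epsilon)^2$ has second derivative $24\epsilon^2y/(y+2\epsilon)^4\ge0$. By (1), $\int k_x\,dP=k$, so Jensen's inequality proves (5). □

### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* If $A\eta>1$, then (2) and $\mu\le4$ show that the right side of (6) exceeds $2B$, and there is nothing to prove. Assume $A\eta\le1$.

**Step 1: Four averages.** Take $f$ from Proposition 3.5. Let $K=K^f$, and define $\Phi$ as in Lemma A.1 at $\theta^\star$. Comparing $K_x$ with $\nu$ in the variational formula gives

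$$0\le J_x(K_x)\le K_xf-\nu f+\bar c\le M.$$

By (12), with probability at least $1-\delta$, we have $\|(P_nK-P^\star)\Phi\|\le3\beta\eta$, and the empirical means of $J_x(K_x)$, $J_x(Q_x)$ and $D_x(f)$ are each within $M\eta$ of their expectations. On this event we construct a kernel $\tilde K$ such that

$$P_n\tilde K(\ell_{\hat\theta_n}-\ell_{\theta^\star})\le0,\qquad\int\mathrm{TV}(\tilde K_x,K_x)\,dP_n(x)\le A\eta/2. \tag{16}$$

**Step 2: The active case.** By (5) with $k=\bar\rho$, the population mean of $D_x(f)$ is at least $D_0$. The condition $A\eta\le1$ says that $M\eta\le D_0^2/(8D_0+16\epsilon)$. The empirical mean $D_n$ of $D_x(f)$ therefore satisfies

$$D_n\ge D_0/2,\qquad\frac{D_n^2}{2D_n+4\epsilon}\ge M\eta\ge|J_{P_n}(K)-\rho|.$$

Apply Lemma 3.6 with $P=P_n$. By (4), some $t\in[1/2,3/2]$ has $b(t)=\rho$. Set $\tilde K=K^{tf}$. By (3), its averaged distance from $K$ is at most $4M\eta/D_0\le A\eta/2$. This is the Gibbs kernel of $(\theta^\star,\lambda^\star/t)$, so (9) gives

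$$P_n\tilde K\ell_{\hat\theta_n}\le F_n(\hat\theta_n)\le\mathcal L_n(\theta^\star,\lambda^\star/t)=P_n\tilde K\ell_{\theta^\star}.$$

Suppose instead that the multiplier is restricted to a closed interval $\Lambda\ni\lambda^\star$. Let $\lambda'=\lambda^\star/t'$ be the projection of $\lambda^\star/t$ onto $\Lambda$, and take $\tilde K=K^{t'f}$. Then $t'$ lies between $1$ and $t$, so the distance bound persists. Also $(\lambda-\lambda')(\rho-b(t'))\ge0$ on $\Lambda$, by (10). Thus (9) yields

$$\mathcal L_n(\theta,\lambda)-\mathcal L_n(\theta^\star,\lambda')\ge P_n\tilde K(\ell_\theta-\ell_{\theta^\star})\qquad\text{on }\Theta\times\Lambda,$$

which again gives (16).

**Step 3: The collapsed case.** Put $\alpha=M\eta/\bar\rho$. Since $D_0\le\bar\rho/2$, we have $\alpha\le A\eta/2\le1$. Let $\tilde K=(1-\alpha)K+\alpha Q$. Convexity of the cost gives

$$J_{P_n}(\tilde K)\le(1-\alpha)\rho+\alpha(\rho-\bar\rho)+M\eta=\rho.$$

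Hence $P_n\tilde K\ell_{\hat\theta_n}\le F_n(\hat\theta_n)\le\mathcal L_n(\theta_{\rm ref},0)=\log2$. As $\ell_{\theta^\star}\equiv\log2$, (16) follows.

**Step 4: Conclusion.** By (16), $\|(P_n\tilde K-P^\star)\Phi\|\le3\beta(1+A)\eta$. Lemma A.1 now gives

$$\|\hat\theta_n-\theta^\star\|\le\frac{6\sqrt2\,\beta(1+A)\eta}{\gamma\mu},$$

which implies (6). □

*Proof of Proposition 4.3.* The value $V(\rho)=\min\mathcal L$ is nondecreasing in $\rho$ and is at most $V_\infty=\min_\theta\operatorname{ess\,sup}_\nu\ell_\theta$. Let $\rho_c$ be the infimum of the strictly feasible radii with $V(\rho)=V_\infty$. Below $\rho_c$, no minimizer has $\lambda=0$, so case (i) holds. Now fix $\rho_c<\rho'<\rho$.

**Step 1: A worst-case law at radius $\rho'$.** Apply Lemma A.2 at radius $\rho'$. The densities of $K^{(\iota)}$ with respect to $P_o\otimes\nu$ have relative entropy at most $\rho'/\epsilon$. They are uniformly integrable, so they converge weakly in $L^1$ along some sequence $\iota\downarrow0$ to the density of a kernel $K$.

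The cost is convex and lower semicontinuous, hence $J_{P_o}(K)\le\rho'$. Stationarity and (14) show that $q=P_oK$ satisfies $q\ell_\theta\ge V_\infty$ for every $\theta$.

**Step 2: Reaching $q$ from the sample.** The strong law, Fubini's theorem and Scheffé's lemma give $\mathrm{TV}(P_nK,q)\to0$ almost surely. Follow $K$ by a maximal coupling of $P_nK$ with $q$, and call the resulting kernel $\tilde K$. Then $P_n\tilde K=q$, and the ground cost increases by at most $\bar c\,\mathrm{TV}(P_nK,q)$. The chain rule and data processing for mutual information give

$$\int\mathrm{KL}(\tilde K_x\|\nu)\,dP_n\le\int\mathrm{KL}(K_x\|P_nK)\,dP_n+\mathrm{KL}(q\|\nu)\le\int\mathrm{KL}(K_x\|q)\,dP_n+\mathrm{KL}(q\|\nu).$$

The last expression converges almost surely to $\int\mathrm{KL}(K_x\|\nu)\,dP_o$. Thus $\limsup_nJ_{P_n}(\tilde K)\le\rho'$.

By (9), for $P=P_o$ and eventually for $P=P_n$,

$$\mathcal L_P(\theta,\lambda)\ge V_\infty+\lambda(\rho-\rho')/2.$$

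All minimizers therefore have $\lambda=0$, where $\mathcal L_P$ does not depend on $P$. □

### A.4 Proof of the uniform upper bound

*Proof of Theorem 5.2.* By (9), (14) and Lemma A.1, every minimizer $\theta^\star$ satisfies

$$\gamma\mu_0\|\theta^\star-\theta_\iota\|^2\le2\iota\rho.$$

Letting $\iota\downarrow0$ proves uniqueness.

Below, $\lesssim$ hides constants depending only on $(\beta,B,\bar c,\rho_0,\mu_0)$. Since the error is at most $2B$, we may assume that $\eta$ is smaller than any prescribed constant of this kind.

Fix $\iota=\eta^2/\rho$ and write $(\theta_\circ,\lambda_\circ,K)$ for the objects of Lemma A.2. Then $\|\theta_\circ-\theta^\star\|\lesssim\eta$. Define $\Phi$ at $\theta_\circ$, and put

$$W(x)=J_x(K_x),\qquad\lambda_1=\frac{8L}{\epsilon\log(1/\eta)}.$$

With probability at least $1-\delta$, (13) holds for $W$, and (12) gives

$$\|(P_nK-P_oK)\Phi\|\le3\beta\eta,\qquad|J_{P_n}(Q)-J_{P_o}(Q)|\le\bar c\eta,$$

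$$|(P_n-P_o)(\Psi_{\theta_\circ,3\lambda_1}-\Psi_{\theta_\circ,2\lambda_1})|\le5\lambda_1\bar c\eta. \tag{17}$$

On this event, (11) shows that $\mathcal L_n(\hat\theta_n,\cdot)$ has a minimizer $\hat\lambda\le2L/\rho_0$.

**Step 1: Localization by the multiplier.** The function $W$ can be very large when $\lambda_\circ$ is small, so we do not estimate its mean directly. For any $(\theta,\lambda)$, let $\Delta=\theta-\theta_\circ$ and

$$U(x)=\Psi_{\theta,\lambda}(x)-\Psi_{\theta_\circ,\lambda_\circ}(x)-K_x(\ell_\theta-\ell_{\theta_\circ}).$$

The variational formula gives $U\ge(\lambda_\circ-\lambda)W$. Also,

$$\operatorname{osc}U\le\omega:=(\lambda+\lambda_\circ)\bar c+4\beta\|\Delta\|.$$

Let $g(w)$ be $(\lambda_\circ-\lambda)w$ clipped to the interval $[\inf U,\sup U]$. Then $g$ is continuous and monotone, and $(\lambda_\circ-\lambda)W\le g(W)\le U$. By (13), simultaneously for all $(\theta,\lambda)$,

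$$P_nU\ge P_ng(W)\ge(\lambda_\circ-\lambda)J_{P_o}(K)-\eta\omega.$$

Combining this with (14) and Lemma A.1 gives

$$\mathcal L_n(\theta,\lambda)-\mathcal L_n(\theta_\circ,\lambda_\circ)\ge\frac{\gamma\mu_0}2\|\Delta\|^2-9\beta\eta\|\Delta\|-\bar c\eta(\lambda+\lambda_\circ)-\eta^2.$$

The left side is nonpositive at $(\hat\theta_n,\hat\lambda)$, so

$$\|\hat\theta_n-\theta_\circ\|^2\lesssim\eta^2+\eta(\hat\lambda+\lambda_\circ)\lesssim\eta. \tag{18}$$

This proves the theorem when $\epsilon\log(1/\eta)\le1$. Otherwise, it suffices to bound the squared error by a constant times $\eta\lambda_1$. Note that $e^{L/(\lambda_1\epsilon)}=\eta^{-1/8}$ and $\lambda_1\ge8L/\log(1/\eta)>\iota$. The following case distinction is deterministic.

**Step 2: The case $\lambda_\circ\ge\lambda_1$.** The truncation is inactive, so $(\theta_\circ,\lambda_\circ)$ minimizes $\mathcal L$. Apply Theorem 4.1 in case (i), with $\mu$ replaced by $\mu_0$, using its event in place of the one above. We have $M\lesssim\log(1/\eta)$ and $D_0\gtrsim\eta^{1/8}$. Hence $A\lesssim\eta^{-1/4}\log(1/\eta)$, and

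$$\|\hat\theta_n-\theta^\star\|\lesssim\eta^{3/4}\log(1/\eta)\lesssim\sqrt{\eta\lambda_1}.$$

**Step 3: The case $\lambda_\circ<\lambda_1$.** Apply Lemma 3.6 to $P_o$ and $f=\ell_{\theta_\circ}/\lambda_1$, for which $\chi(f)\le\eta^{-1/8}$. Monotonicity gives $b(1)\le b(\lambda_1/\lambda_\circ)\le\rho$. We claim that

$$\rho-b(\tfrac12)\gtrsim\eta^{1/4}.$$

This is immediate if $b(1)\le\rho-\rho_0/2$. Otherwise $b(1)-b(0)\ge\rho_0/2$. Then (5) gives $D\gtrsim\eta^{1/8}$, and (4) proves the claim.

By (10), $\partial_\lambda\mathcal L(\theta_\circ,2\lambda_1)=\rho-b(1/2)$. Convexity, (17), (18) and Lipschitz continuity in $\theta$ give constants $c',C'>0$ such that

$$\mathcal L_n(\hat\theta_n,3\lambda_1)-\mathcal L_n(\hat\theta_n,2\lambda_1)\ge\lambda_1(c'\eta^{1/4}-5\bar c\eta)-C'\sqrt\eta.$$

For small $\eta$ the right side is positive, because $\lambda_1\ge8L/\log(1/\eta)$. Convexity then forces $\hat\lambda\le3\lambda_1$. The first inequality of (18) finishes the proof. □

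### A.5 Proofs of the lower bounds

The construction gives the adversary two targets with nearly equal costs. A budget change of order $h$ then moves the solution by order $\sqrt{\kappa h}$, where $\kappa$ is the scale of the multiplier.

In this subsection we also allow $\epsilon=0$. In that case $J_x(q)=q[c(x,\cdot)]$ for laws supported on $\operatorname{supp}\nu$, the envelope is $\Psi_{\theta,\lambda}(x)=\max_{z\in\operatorname{supp}\nu}\{\ell_\theta(z)-\lambda c(x,z)\}$, and $e^{-1/0}=0$. Inequality (9) remains valid, with equality at any maximizing kernel.

**Lemma A.3 (Two nearby instances).** *There are absolute constants $a_0,\epsilon_0\in(0,1)$ and $C_0$ with the following property. Suppose that $0\le\epsilon\le\epsilon_0$, $0<\kappa\le1/48$, $h>0$ and*

$$e^{-1/(48\kappa\epsilon)}\le h\le a_0^2\kappa.$$

*Then there are two instances with $d=2$, $\beta=B=1$, $\theta_{\rm ref}\in\Theta$ and a metric $c\le600$, differing only in their nominal laws $P^1,P^2$, such that*

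$$\mathrm{TV}(P^1,P^2)\le C_0h,\qquad\|\theta^\star(P^1)-\theta^\star(P^2)\|\ge\tfrac12\sqrt{\kappa h}.$$

*Both laws are supported on the same three points, each of mass at least $1/6$. Every mixture of them satisfies Assumptions 3.2 and 5.1 with $\rho_0=\mu_0=1/10$. If $\kappa=1/48$, then $\nu$ may be taken uniform on $\mathcal Z$.*

*Proof.* Put $a=\sqrt{h/\kappa}\le a_0$. All $\mathcal O(\cdot)$ constants are absolute. The symbol $o(1)$ denotes a quantity that tends to zero with $(a_0,\epsilon_0)$, uniformly in the other parameters.

**Step 1: The geometry.** Let $\Theta$ be the unit disc, $\theta_{\rm ref}=0$, $\mathcal S=\{0,+,-\}$ and $\mathcal A=\{1,2\}$. Thus $|\mathcal Z|=24$. Set

$$v_0=(2,0),\qquad v_\pm=(1,\pm1),\qquad\psi(s,1)=-\psi(s,2)=v_s/2,\qquad z_s=(s,1,2,1).$$

Then $v(z_s)=v_s$. Define a metric by

$$c(z_0,z_\pm)=1\mp a,\qquad c(z_+,z_-)=1,$$

with all other pairs of distinct points at distance $600$. Let $\nu$ be uniform on $\{z_0,z_+,z_-\}$ or, optionally when $\kappa=1/48$, on $\mathcal Z$. Let $P^\circ$ give masses $1/5,2/5,2/5$ to $z_0,z_+,z_-$.

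Write $\theta(r)=(\cos r,\sin r)$ and $g_r=\partial_r\ell_{\theta(r)}$. Then

$$g_r(z_\pm)=\mp\sigma(-\cos r\mp\sin r)(\cos r\mp\sin r).$$

Call $q(z_+)-q(z_-)$ the *imbalance* of a law $q$ on $\{z_+,z_-\}$. Such a law satisfies $qg_r=0$ exactly when its imbalance is

$$w(r)=\frac{g_r(z_-)+g_r(z_+)}{g_r(z_-)-g_r(z_+)}=(1+\sigma(1))r+\mathcal O(r^2).$$

The loss gap is $G(r)=\ell_{\theta(r)}(z_-)-\ell_{\theta(r)}(z_+)=2\sigma(-1)r+\mathcal O(r^2)$. Since $1/2<2\sigma(-1)<1$ and $\phi(1)-\phi(2)>1/6$, all small $r>0$ satisfy

$$0\le w(r)\le2r,\qquad r/2\le G(r)\le r,\qquad\ell_{\theta(r)}(z_+)-\ell_{\theta(r)}(z_0)\ge1/6. \tag{19}$$

For $j=1,2$, put $r_j=j\kappa a$ and $\theta_j=\theta(r_j)$. Then $w(r_j)\le4\kappa a\le a/10$, and $\|\theta_1-\theta_2\|\ge\kappa a/2=\sqrt{\kappa h}/2$.

**Step 2: Two kernels with almost the same cost.** For each source $x\in\{z_0,z_+,z_-\}$, maximize $u\,q(z_-)-J_x(q)$ over laws on $\{z_+,z_-\}$. For $\epsilon>0$, the resulting imbalance, averaged under $P^\circ$, is

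$$I(u)=\frac15\tanh\frac{2a-u}{2\epsilon}-\frac25\Big(\tanh\frac{1+u}{2\epsilon}-\tanh\frac{1-u}{2\epsilon}\Big).$$

For $0\le u\le2a$, the bracket lies between $0$ and $4(u/\epsilon)e^{-(1-u)/\epsilon}$. For small $a_0,\epsilon_0$, this upper bound is at most $u/4$, and $\tanh(a/(2\epsilon))\ge a$. Thus $I(a)\ge a/10$ and $I(2a)\le0$. Choose $u_j\in[a,2a]$ with $I(u_j)=w(r_j)$, and call the maximizing kernel $\bar K^j$.

For $\epsilon=0$, take $u_j=2a$. The sources $z_\pm$ stay in place and $z_0$ is indifferent between the targets. Split its mass to obtain the same average imbalance $w(r_j)$.

Put $\lambda_j=G(r_j)/u_j$, which lies in $[\kappa/4,2\kappa]$ by (19). Then $\bar K^j_x$ maximizes $q\ell_{\theta_j}-\lambda_jJ_x(q)$ over laws on $\{z_+,z_-\}$, and $P^\circ\bar K^jg_{r_j}=0$. Comparing each kernel with the other in its own maximization problem gives

$$|J_{P^\circ}(\bar K^1)-J_{P^\circ}(\bar K^2)|\le2a\,\frac{|w(r_1)-w(r_2)|}2\le4h.$$

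Define $\rho=J_{P^\circ}(\bar K^1)=1/5+o(1)$.

**Step 3: The other targets.** For the three sources, consider the score $\ell_{\theta_j}(z)/\lambda_j-c(x,z)$. By (19), the score of $z_0$ minus that of $z_+$ is at most

$$1-\frac1{12\kappa}\le-\frac1{24\kappa}.$$

When $\nu$ has full support, $\kappa=1/48$ and $0\le\ell_{\theta_j}/\lambda_j\le3\cdot192=576$. The corresponding difference for each remaining target is at most $576-600+1\le-1/(24\kappa)$.

Let $K^j$ be the maximizing kernel with all targets allowed. For $\epsilon=0$ we may take $K^j=\bar K^j$. For $\epsilon>0$, the law $K_x^j$ conditioned on $\{z_+,z_-\}$ is $\bar K_x^j$, and its remaining mass is at most $22e^{-1/(24\kappa\epsilon)}\le22h^2$. Entropy on 24 points is $1/2$-Hölder in total variation. Consequently,

$$P^\circ K^jg_{r_j}=\mathcal O(h),\qquad J_{P^\circ}(K^j)-\rho=\mathcal O(h). \tag{20}$$

**Step 4: Exact optimality conditions.** With $K^j$ fixed, the pair $(PK^jg_{r_j},J_P(K^j))$ is linear in $P$. We have

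$$K^j_{z_\pm}g_{r_j}=\mp\sigma(-1)+o(1),\qquad J_{z_\pm}(K^j_{z_\pm})=o(1),\qquad J_{z_0}(K^j_{z_0})=1+o(1).$$

In the directions $\delta_{z_+}-\delta_{z_-}$ and $\delta_{z_0}-(\delta_{z_+}+\delta_{z_-})/2$, this linear map has matrix

$$\begin{pmatrix}-2\sigma(-1)+o(1)&\mathcal O(1)\\o(1)&1+o(1)\end{pmatrix}.$$

Its inverse is uniformly bounded. By (20), there is a law $P^j=P^\circ+\mathcal O(h)$ on the three sources such that

$$P^jK^jg_{r_j}=0,\qquad J_{P^j}(K^j)=\rho.$$

The vector $P^jK^j\nabla\ell_{\theta_j}$ thus has zero tangential component. Its component along $\theta_j$ is $-\sigma(-1)+o(1)<0$. Hence $\theta_j$ is stationary for $P^jK^j$ on the disc.

**Step 5: Coverage and identification.** Let $P$ be a mixture of $P^1$ and $P^2$. For small $a_0,\epsilon_0$, we have $P(z_0)\ge1/6$, $P(z_\pm)\ge0.35$, $\rho\le1/4$ and $1-a\ge5/6$.

A kernel of cost at most $\rho$ therefore moves at most $0.3$ of the mass. It leaves at least $1/20$ on each of $z_\pm$. Since $v_+v_+^\top+v_-v_-^\top=2I$, coverage on the ambiguity set holds with $\mu_0=1/10$. Both choices of $\nu$ satisfy $\nu[vv^\top]\succeq I/3$. Staying in place costs at most $\epsilon\log24$, so $\bar\rho\ge1/10$.

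Finally, (9) gives $F_{P^j}(\theta)\ge P^jK^j\ell_\theta$, while

$$F_{P^j}(\theta_j)\le\mathcal L_{P^j}(\theta_j,\lambda_j)=P^jK^j\ell_{\theta_j}.$$

By Lemma A.1, $\theta_j$ is the unique minimizer of $F_{P^j}$. □

*Proof of Theorem 5.3.* Theorem 5.2 with $\delta=1/4$ gives the upper bound in (7) and the $n^{-1/4}$ bound in (8). On $\mathcal C_\epsilon^{\rm noisy}$, Theorem 4.1 applies with $\mu=\mu_0$ and $A\lesssim e^{8\bar c/\epsilon}$. This gives the remaining upper bound.

Multiplying $(c,\rho,\epsilon)$ by a common positive constant leaves $F$ unchanged. It therefore suffices to prove the lower bounds for $\epsilon\le\epsilon_0$ and rescale by $1/\epsilon_0$, taking $\bar c=600/\epsilon_0$.

We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Suppose that two laws on three points have masses at least $1/6$ and total variation distance $t\le1/(14\sqrt n)$. Their KL divergence is at most $24t^2$. By Pinsker's inequality, their $n$-fold products are at total variation distance at most $1/4$. Under one of the two laws, any estimator then errs by at least half the distance between the targets with probability at least $3/8$. Fix a sufficiently small absolute constant $c_2\le1/(14C_0)$.

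For (7), apply Lemma A.3 with

$$h=\frac{c_2}{\sqrt n},\qquad\kappa=\frac1{48(1+\epsilon\log(1/h))}.$$

Both conditions on $h$ hold, and we obtain

$$\mathfrak R_n(\mathcal C_\epsilon)\ge\tfrac14\sqrt{\kappa h}\gtrsim\frac{n^{-1/4}}{\sqrt{1+\epsilon\log n}}.$$

For (8), take $\kappa=1/48$, $\nu$ uniform on $\mathcal Z$, and $h=\max\{c_2/\sqrt n,e^{-1/\epsilon}\}$. After decreasing $\epsilon_0$ if necessary, the lemma applies, and the segment from $P^1$ to $P^2$ lies in $\mathcal C_\epsilon^{\rm noisy}$. Divide this segment into $m=\lceil h\sqrt n/c_2\rceil\le2h\sqrt n/c_2$ equal pieces. Adjacent laws satisfy the testing condition. By the triangle inequality, some adjacent pair has targets at distance at least

$$\frac{\sqrt{\kappa h}}{2m}\gtrsim\frac1{\sqrt{hn}}\gtrsim\min\Big\{n^{-1/4},\frac{e^{1/(2\epsilon)}}{\sqrt n}\Big\}.\qquad\square$$

*Proof of Corollary 5.4.* Take $\epsilon=0$, $\kappa=1/48$, $h=c_2/\sqrt n$ and $\nu$ uniform on $\mathcal Z$. The ambiguity set is then the $1$-Wasserstein ball, and $F$ is the WDPO objective by linear programming duality. Lemma A.3 and the two-point argument give the lower bound for unrestricted nominal laws.

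To obtain the stated sampling model, regard $P$ as a law on the three prompts. Draw the two actions independently and uniformly. Use a Bradley–Terry reward under which action 2 beats action 1 with a small absolute probability $p$. Give the mirror points $(s,2,1,0)$ the same mutual distances as the points $z_s$, whose features they share.

Use the kernel of Step 2 of Lemma A.3 on both triples. Every other point optimally stays in place, because $576<600$. Pairs with $a_1=a_2$ contribute neither gradient nor cost. After division by $(1-p)/2$, the cost is as before, and the mean gradient gains the term $\frac p{1-p}P[\nabla\bar\ell_\theta]$, where the bar denotes a label flip.

The function $r\mapsto P^\circ\bar\ell_{\theta(r)}$ is smooth and even. The required imbalance therefore changes by $\mathcal O(pr)$, and it still lies in $[0,2r]$ for small $p$. The matrix and the radial component in Step 4 change by $\mathcal O(p)$. Thus Steps 2–5 apply with the radius multiplied by $(1-p)/2$ and with coverage constant $(1-p)/20$.

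The two data laws arise from the two prompt laws through the same Markov kernel. By data processing, the testing bound continues to hold. □
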